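\documentclass[oneside,11pt]{article}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Rej}{\mathcal{R}}
\newcommand{\bp}{\mathbf{p}}
\allowdisplaybreaks

\begin{document}

\title{The price of grouping for FDR procedures under discrete and
heterogeneous null distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One way to handle p-values with discrete and heterogeneous null distributions
is to group the hypotheses and weight the groups. We determine the limits of
this approach. We consider all procedures that split $m$ hypotheses into at
most $l$ groups before seeing the p-values, treat the members of a group
symmetrically, and control the false discovery rate (FDR) whenever the p-values
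are independent and the null p-values are super-uniform. The benchmark is
Heyse's discrete procedure at level $\alpha\le 1/2$, with critical constants
capped at $\alpha$. For the least favourable null distributions, the smallest
FDR level at which a grouped procedure can retain all discoveries of the
benchmark is, up to absolute constants,
\[
\min\Bigl\{1,\ \alpha\Bigl(m^{1/l}+\frac{\log m}{\log(l+1)}\Bigr)\Bigr\},
\]
and a new grouping algorithm attains it. We also count the groups needed in the
worst case to retain, at a fixed level $\beta\in(\alpha/(1-\alpha),1)$, the
discoveries that survive a tripling of the p-values. This number has order
$\log m$ for Binomial tests and order $(\log m)^3$ for Fisher's exact tests,
and it is polynomial in $m$ for general discrete tests. Well below these
numbers, each grouped procedure of level $\beta$ has sparse, degenerate
alternatives against which the benchmark has power one, while its own chance of
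making any rejection is at most $\beta+o(1)$.
\end{abstract}

\section{Introduction}\label{secIntro}

Count data are commonly analyzed by the Binomial test (BT) or Fisher's exact
test (FET). These tests condition on totals or margins, so that the null
distributions of their p-values are discrete and change from one hypothesis to
the next. The ``BH'' procedure of \citet{BH} ignores this and can lose much of
its power.

Two kinds of remedy have been developed. The first uses each null cumulative
distribution function (CDF) individually. It goes back to \citet{Tarone} and
\citet{Gilbert}, and includes the procedures of \citet{Heyse} and \citet{DDR}.
The second is the weighted FDR (``wFDR'') procedure of \citet{CDS}. It
partitions the hypotheses into a few groups with similar null CDFs, gives each
group the data-adaptive weight of \citet{NS}, and applies BH to the weighted
p-values. With three to ten groups it outperformed procedures of the first kind
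in simulations. \citet{CDS} left open how many groups should be used, and when
such a procedure is sure to reject as much as one of the first kind. We answer
both questions in the worst case, for all grouping algorithms and all groupwise
weights at once.

\subsection{Main contributions}

We call a procedure ``grouped'' if it treats the members of each group
symmetrically and controls the FDR for all independent p-values that are
super-uniform under the null. Our benchmark is the procedure of \citet{Heyse}
at level $\alpha\le1/2$, restricted to p-values no larger than $\alpha$. Its
FDR is at most $\alpha/(1-\alpha)$ under independence.

First, we find the FDR level that a procedure with $l$ groups must pay, in the
worst case, to retain every discovery of the benchmark. Uniformly in $m$, $l$
and $\alpha$, it has order $\min\{1,\alpha\kappa\}$, where
\begin{equation}\label{eqKappa}
\kappa=\kappa(m,l)=m^{1/l}+\frac{\log m}{\log(l+1)}.
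\end{equation}
So $\kappa$ has order $m^{1/3}$ for three groups, and this case is already
realized by BTs. It falls quickly until $l$ has order $\log m/\log\log m$, and
only logarithmically afterwards. The upper bound comes from a new grouping
algorithm.

Second, we fix the levels and find the worst-case number of groups needed to
retain the ``firm'' discoveries, i.e., those that the benchmark still makes
when all p-values are tripled. It has order $\log m$ for BTs and order
$(\log m)^3$ for FETs, and it is at least a power of $m$ for general discrete
tests.

Third, we show that with too few groups the loss can be total. There are
configurations in which the true nulls have exactly their stated distributions,
each false null has its p-value fixed at a support point, the benchmark finds
every false null, and the grouped procedure rejects something with probability
barely above its level.

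\subsection{Relation to existing work}

The closest work falls into three classes.
\begin{itemize}
\item Class I: procedures that use each null CDF
\citep{Tarone,Gilbert,Heyse,DDR}. They supply our benchmark. Our example for
BTs rests on Tarone's observation that tests whose smallest p-value is large
cost nothing at small thresholds. Lemma~\ref{lemEnv} is a small variation on
the multi-weighted step-up procedure of \citet{RvdW} and on the proof technique
of \citet{DDR}.
\item Class II: procedures with groupwise data-adaptive weights
\citep{HZZ,NS,Durand,CDS,IH}. These works study FDR control and power for given
groups. In particular, \citet{Durand} proves asymptotic optimality among
procedures that weight a fixed set of groups. They do not bound what is lost by
forming the groups.
\item Class III: lower bounds for multiple testing. \citet{RJW} bound the
trade-off between false discoveries and false non-discoveries, and \citet{DH}
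find the cost of quantizing the p-values under family-wise error control. Here
the p-values are seen exactly, and it is the null distributions that are
coarsened.
\end{itemize}
We know of no earlier bound, from above or below, on the number of groups
needed to match a procedure of Class I.

\subsection{Organization of article}

Section~\ref{secPrice} gives the setting, the grouping algorithm and the price
of grouping. Section~\ref{secTests} treats BTs and FETs at fixed levels, and
Section~\ref{secDisc} is a discussion. The proofs are in the appendices.

\section{The price of grouping in the discrete paradigm}\label{secPrice}

\subsection{Discrete tests, the benchmark and grouped procedures}

Throughout, $m\ge2$ and $0<\alpha\le1/2$. The p-value $p_i$ of the $i$th
hypothesis has a known finite support $\mathcal{A}_i\subset(0,1]$ containing
$1$, and its null CDF is
\begin{equation}\label{eqExact}
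F_i(t)=\max\{z\in\mathcal{A}_i\cup\{0\}:z\le t\}.
\end{equation}
We call $(F_1,\ldots,F_m)$ a ``design'', and set $S(t)=\sum_{i=1}^mF_i(t)$. A
vector $\bp$ is ``attainable'' if $p_i\in\mathcal{A}_i$ for all $i$. A p-value
is ``super-uniform'' if its CDF at $t$ is at most $t$ for all $t\in[0,1]$.

For a BT with total count $n$, the null law of the statistic is
$\mathsf{Bin}(n,1/2)$. For an FET with given margins, it is hypergeometric. As
in \citet{CDS}, p-values are two-sided: the p-value of an outcome is the null
probability of all outcomes that are no more likely. Then \eqref{eqExact}
holds. All probabilities are conditional on the totals or margins.

For $\mathbf{x}\in(0,\infty)^m$, let $\Rej_\alpha(\mathbf{x})$ be the union of
all non-empty sets $D$ such that
\begin{equation}\label{eqBench}
\max_{i\in D}x_i\le\alpha\quad\text{and}\quad
S\bigl(\max_{i\in D}x_i\bigr)\le\alpha|D|.
\end{equation}
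If non-empty, this union satisfies \eqref{eqBench} too. The benchmark rejects
$\Rej_\alpha(\bp)$. This is Heyse's step-up procedure with critical constants
capped at $\alpha$, and it makes all BH discoveries since $S(t)\le mt$. The cap
is mild. If the uncapped procedure makes $k$ discoveries, their p-values sum to
at most $\alpha k$, so that at least half of them lie in $\Rej_{2\alpha}(\bp)$.
The members of $\Rej_\alpha(3\bp)\subseteq\Rej_\alpha(\bp)$ are the ``firm
discoveries''.

An ``$l$-group procedure of level $\beta$'' is a partition $\G=\{G_j\}$ of
$\{1,\ldots,m\}$ into at most $l$ groups, together with a possibly randomized
rejection rule on $(0,1]^m$, such that:
\begin{itemize}
\item[G1)] permuting the p-values within groups permutes the rejections in the
same way, in distribution;
\item[G2)] the FDR is at most $\beta$ whenever the p-values are independent and
the null p-values are super-uniform.
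\end{itemize}
Both the partition and the rule may depend on the design in any way. The wFDR
procedure satisfies G1), and G2) is the guarantee stated for it in Theorem~2 of
\citet{CDS}. We do not use that theorem; our bounds apply to whatever level a
procedure actually has. We will see that G2) is no obstacle when $l=m$, so that
any loss is due to the limit on the number of groups.

\subsection{Rationale}

Define the envelope of a group and the cost of a partition by
\[
\bar F_j(t)=\max_{i\in G_j}F_i(t),\qquad S_\G(t)=\sum_j|G_j|\,\bar F_j(t).
\]
To reject all p-values up to $t$, the benchmark budgets for $S(t)$ false
discoveries. A grouped procedure must allow for every member of a group
producing any value that one member can produce. Informally, it must therefore
budget for $S_\G(t)$.

The ratio $S_\G/S$ can be large for two reasons, which give the two terms of
$\kappa$. A rare kind of test that can reach $t$ may share a group with an
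abundant kind that cannot. Or the supports may have gaps in different places,
which the envelope fills in. The second effect has to be controlled on about
$\log m$ scales of $t$ at once, since the groups are formed before the
threshold is known.

\subsection{A new grouping algorithm}\label{secAlg}

Let $T(t)=\max\{S(t),\alpha\}$ and $C=200\kappa(m,l)$. The algorithm has three
stages.
\begin{itemize}
\item \textbf{Slicing}: for integers $0\le u,v\le\log_2m$, let
\[
I_{u,v}=\{t:2^{-u-1}<t/\alpha\le2^{-u},\ 2^v\le T(t)/\alpha<2^{v+1}\},\qquad
A_{u,v}=\{i:\mathcal{A}_i\cap I_{u,v}\ne\varnothing\}.
\]
Consider only those $v$ for which some $A_{u,v}$ is non-empty, and let $u_v^-$
and $u_v^+$ be the least and the largest such $u$. For $u_v^-\le u\le u_v^+$,
give $A_{u,v}$ the ``nominal size''
\begin{equation}\label{eqNominal}
s_{u,v}=2^{u+v}\sum_{w=u_v^-}^{u_v^+}2^{-|u-w|/2}
\Bigl(2^{-w-v}|A_{w,v}|+\mathbf{1}\bigl\{w\in\{u_v^-,u_v^+\}\bigr\}\Bigr).
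\end{equation}
\item \textbf{Batching}: drop the sets of nominal size at least $m$, add the
set $\{1,\ldots,m\}$ with nominal size $m$, and sort by increasing nominal
size. Going from left to right, cut the list into batches $b=1,\ldots,L$. Each
batch is the longest run whose nominal sizes sum to at most $C\sigma_b$, where
$\sigma_b$ is its first nominal size. Let $U_b$ be the union of the sets in
batch $b$. Call $b$ ``crowded'' if $\sigma_1+\cdots+\sigma_b>4\sigma_b$.
\item \textbf{Labelling}: for each $i$, find the first $b$ with $i\in U_b$. If
$b$ is not crowded, give $i$ the label $\{b\}$. Otherwise its label is the set
of all crowded $b'$ with $i\in U_{b'}$. Hypotheses with the same label form a
group.
\end{itemize}

\begin{theorem}\label{thmAlg}
There is an absolute constant $c_0$ such that, for every design and
$1\le l\le m$, the algorithm produces at most $l$ groups and
$S_\G(t)\le c_0\,\kappa(m,l)\max\{S(t),\alpha\}$ for all $0<t\le\alpha$.
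\end{theorem}

\subsection{The envelope procedure and its optimality}

Fix a partition $\G$ and $\zeta\in\{1,3\}$. For $0\le k\le m$, let $\tau_k$ be
the largest $t\in\{0\}\cup\bigcup_i\mathcal{A}_i$ with $\zeta t\le\alpha$ and
$S(\zeta t)\le\alpha k$. Set $\Delta_i(k)=\bar F_j(\tau_k)$ for $i\in G_j$, and
\[
N(k)=|\{i:p_i\le\Delta_i(k)\}|,\qquad R=\max\{k:N(k)\ge k\}.
\]
The ``envelope procedure'' rejects the $R$ hypotheses with $p_i\le\Delta_i(R)$.

\begin{lemma}\label{lemEnv}
Suppose $S_\G(t)\le\Gamma\max\{S(\zeta t),\alpha\}$ for $0<t\le\alpha/\zeta$.
Then the envelope procedure satisfies G1), satisfies G2) with
$\beta=\Gamma\alpha/(1-\alpha)$, and rejects all of $\Rej_\alpha(\zeta\bp)$ for
every attainable $\bp$.
\end{lemma}

With singleton groups and $\zeta=1$, we can take $\Gamma=1$, and the envelope
procedure equals the benchmark on attainable vectors. So the benchmark is an
$m$-group procedure of level $\alpha/(1-\alpha)$.

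Let $\beta^\ast(m,l,\alpha)$ be the infimum of those $\beta$ for which every
design admits an $l$-group procedure of level $\beta$ that rejects all of
$\Rej_\alpha(\bp)$ for every attainable $\bp$.

\begin{theorem}\label{thmPrice}
There are absolute constants $c_1,c_2>0$ such that, for all $m\ge2$,
$1\le l\le m$ and $0<\alpha\le1/2$,
\[
c_1\min\{1,\alpha\kappa(m,l)\}\le\beta^\ast(m,l,\alpha)\le
\min\{1,c_2\,\alpha\kappa(m,l)\}.
\]
The lower bound holds even if only the firm discoveries have to be retained.
Designs of BTs alone force a level of at least $c_1\min\{1,\alpha m^{1/l}\}$.
\end{theorem}

The thresholds $\Delta_i(k)$ of the envelope procedure are fixed by the design.
So Theorem~\ref{thmPrice} also shows that, for this purpose, data-adaptive
weights gain at most a constant factor in the worst case.

\section{Applications to Binomial tests and Fisher's exact tests}\label{secTests}

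We now fix $\alpha$ and let $m$ grow. The next result turns the loss of
discoveries into a loss of power.

\begin{theorem}\label{thmPower}
Fix $\alpha\in(0,1/2]$ and $\varepsilon>0$. There is $c>0$ such that, for all
large $m$, the following holds in each of three cases:
\begin{itemize}
\item[(a)] the tests are BTs and $l\le c\log m$;
\item[(b)] the tests are FETs and $l\le c(\log m)^3$;
\item[(c)] the tests are arbitrary subject to \eqref{eqExact}, and $l\le m^c$.
\end{itemize}
There is a design of such tests for which every $l$-group procedure, of any
level $\beta\le1$, fails on some configuration of independent p-values as
follows. Each true null has CDF $F_i$. There are at least $m^{1/20}$ false
nulls, each with its p-value fixed at a point of $\mathcal{A}_i$. All false
nulls are firm discoveries with probability one, but the grouped procedure
makes at least one rejection with probability at most $\beta+\varepsilon$.
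\end{theorem}

In (a), the false nulls are those for which one of the two Poisson means is
zero. In (b), they are point masses at particular tables, and do not arise from
a fixed odds ratio. In (c), all null CDFs of the design are within $m^{-3/5}$
of each other in the supremum norm. So closeness in this norm, on which the
grouping algorithm of \citet{CDS} is based, does not make a group homogeneous
enough.

The orders in (a) and (b) are exact. For a class of tests, let $l_{\min}(m)$ be
the least $l$ such that every design of $m$ tests from the class admits an
$l$-group procedure of level $\beta$ that makes all firm discoveries at every
attainable $\bp$.

\begin{theorem}\label{thmNumber}
Fix $\alpha\in(0,1/2]$ and $\beta$ with $\alpha/(1-\alpha)<\beta<1$. For large
$m$, with constants depending only on $\alpha$ and $\beta$,
\[
l_{\min}(m)\asymp\log m\ \text{ for BTs},\qquad
l_{\min}(m)\asymp(\log m)^3\ \text{ for FETs},
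\]
and $m^c\le l_{\min}(m)\le m$, with $c>0$, for the class of all tests
satisfying \eqref{eqExact}.
\end{theorem}

No bound on the total counts or on the margins is assumed.

\section{Discussion}\label{secDisc}

We have found the order of the level that grouping costs, and the order of the
number of groups that BTs and FETs require. No choice of distance, grouping
algorithm or weights lets a procedure satisfying G1) and G2) with a bounded
number of groups match the benchmark on all designs. On the other hand, a
polylogarithmic number of groups retains the firm discoveries for both standard
tests, at nearly the same level.

These are worst-case statements, and we have not optimized the constants. They
do not conflict with the simulations of \citet{CDS}, whose signals are far
denser than in our examples. Nor do they cover procedures that use the
individual supports after grouping, such as those based on randomized p-values
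or on a support-dependent estimate of the proportion of true nulls.

Two questions about FETs remain. Our upper bound of order $(\log m)^3$ is for
firm discoveries, and we do not know whether this order suffices for all
discoveries. We also do not know how many groups are needed to match the
benchmark in power when the alternatives come from the odds-ratio model.

\appendix

\section{Proofs of Theorem~\ref{thmAlg} and Lemma~\ref{lemEnv}}

\subsection{Proof of Theorem~\ref{thmAlg}}

For a set $A$ of hypotheses, let $\bar A$ be the union of the groups that meet
$A$. The proof has four steps: (i) bound $|\bar A_{u,v}|$; (ii) bound $S_\G$;
(iii) show that the nominal sizes are spread out; (iv) count the groups.

\textbf{Step 1.} By \eqref{eqNominal}, $|A_{u,v}|\le s_{u,v}$, and so
$|U_b|\le C\sigma_b$. All members of a group have the same first batch, namely
the least element of their label. Hence
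$\bar U_b\subseteq U_1\cup\cdots\cup U_b$, and this union has at most
$4C\sigma_b$ members if $b$ is not crowded.

Let $b$ be crowded, and consider a group that meets $U_b$. If its first batch
is crowded, then its label contains $b$ and it lies in $U_b$. Otherwise it lies
in $U_1\cup\cdots\cup U_{b'}$, where $b'$ is the last uncrowded batch before
$b$. So $|\bar U_b|\le C\sigma_b+4C\sigma_{b'}\le5C\sigma_b$. Thus
\begin{equation}\label{eqHull}
|\bar A_{u,v}|\le5Cs_{u,v}
\end{equation}
for every set in the list. For the dropped sets \eqref{eqHull} is trivial.

\textbf{Step 2.} Fix $v$, and let $z$ be the largest support point in
$\bigcup_uI_{u,v}$. For each $i$, the sum of $\alpha2^{-u}$ over those $u$ with
$i\in A_{u,v}$ is at most $4F_i(z)$. Summing over $i$ gives
\begin{equation}\label{eqMass}
\sum_u2^{-u-v}|A_{u,v}|\le\frac{4S(z)}{\alpha2^v}\le8.
\end{equation}
Since $\sum_{d\in\mathbb{Z}}2^{-|d|/2}<6$, it follows that
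$\sum_u2^{-u}s_{u,v}\le60\cdot2^v$.

Let $t\le\alpha$. Either $\bar F_j(t)\le\alpha/m$, or $\bar F_j(t)$ is a
support point in some $I_{u,v}$ with $2^v\le T(t)/\alpha$. In the second case
$G_j\subseteq\bar A_{u,v}$. By \eqref{eqHull},
\[
S_\G(t)\le\alpha+5C\alpha\sum_{v:\,2^v\le T(t)/\alpha}\ \sum_u2^{-u}s_{u,v}
\le(1+600C)\,T(t).
\]
This is the asserted inequality.

\textbf{Step 3.} If the list contains only $\{1,\ldots,m\}$, there is one group
and we are done. Assume otherwise. Since $T$ is non-decreasing,
\begin{equation}\label{eqOrder}
u_{v'}^+\le u_v^-\quad\text{for }v<v'.
\end{equation}
So there are at most $2\log_2m+1$ pairs $(u,v)$, and the list has at most
$4\log_2m$ sets. By \eqref{eqNominal} and \eqref{eqMass},
\begin{equation}\label{eqSizes}
s_{u+1,v}\ge\sqrt2\,s_{u,v},\qquad\text{and}\qquad
2^{u+v}\le s_{u,v}\le10\cdot2^{u+v}\ \text{ for }u\in\{u_v^-,u_v^+\}.
\end{equation}
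Let $v^\ast$ minimize $u_v^-+v$, and put $u^\ast=u^-_{v^\ast}$ and
$h=u^\ast+v^\ast$. Then every $s_{u,v}\ge2^h$. We claim that, after at most
$12h$ pairs are marked as exceptional, the others satisfy
\begin{equation}\label{eqSpread}
\sum s_{u,v}\mathbf{1}\{s_{u,v}\le x\}\le24x\quad\text{for all }x>0.
\end{equation}

Order the pairs with $v\le v^\ast$ by increasing $v$ and then by decreasing
$u$, and write $y=\log_2s_{u,v}$. Within one $v$, each step lowers $y$ by at
least $1/2$. A step from $v$ to $v'$ raises $y$ by at most $v'-v+4$, by
\eqref{eqOrder} and \eqref{eqSizes}. So $y-6v$ falls by at least $1/2$ at every
step. Keep the first pair, keep a later pair if its $y$ is at least $1/2$ below
that of the last kept pair, and mark the rest. Suppose that a kept pair at $v$
is followed by $d$ consecutive marked pairs, the last one at $v'$. Then
$-1/2<-d/2+6(v'-v)$, and so $d\le12(v'-v)$. Thus at most $12v^\ast$ pairs are
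marked. The kept pairs contribute at most $4x$ to \eqref{eqSpread}.

For $v>v^\ast$, mark all pairs with $u<u_v^+$. By \eqref{eqOrder} there are at
most $u^\ast$ of them. Go through the pairs $(u_v^+,v)$ with $v>v^\ast$ by
increasing $v$. Keep a pair if $u_v^++v$ exceeds all its earlier values, and
mark it otherwise. Over a run of $d$ marked pairs following a kept one, $v$
rises by at least $d$, and so $u_v^+$ falls by at least $d$. Thus at most
$u^\ast$ further pairs are marked. The kept pairs have distinct values of
$u+v$, so by \eqref{eqSizes} they contribute at most $20x$. This proves the
claim.

\textbf{Step 4.} Let batch $b<L$ contain $K_b$ sets, of which $E_b$ are
exceptional. Its nominal sizes are at most $\sigma_{b+1}$, and adding
$\sigma_{b+1}$ to their sum gives more than $C\sigma_b$. With \eqref{eqSpread},
\begin{equation}\label{eqGrowth}
\frac{\sigma_{b+1}}{\sigma_b}>\frac{C}{\min\{K_b+1,\ 25+E_b\}}.
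\end{equation}
If $L>l'\ge1$, multiplying \eqref{eqGrowth} over $b\le l'$ gives
\[
m2^{-h}\ge\sigma_{l'+1}/\sigma_1>(C/25)^{l'}e^{-12h/25}\ge(C/25)^{l'}2^{-h}.
\]
Therefore
\begin{equation}\label{eqL}
L\le l'\quad\text{whenever}\quad C\ge25m^{1/l'}.
\end{equation}

Call $b<L$ ``heavy'' if $\sigma_{b+1}<2\sigma_b$. By \eqref{eqGrowth}, a heavy
batch has $K_b\ge C/4$. So the number $B$ of heavy batches is at most
$16C^{-1}\log_2m$. Let $x_b=(\sigma_1+\cdots+\sigma_b)/\sigma_b$, so that
$x_1=1$ and $x_{b+1}=1+x_b\sigma_b/\sigma_{b+1}$. The quantity
$\max\{x_b-2,0\}$ rises by at most $1$ after a heavy batch. After any other
batch it is at least halved, and so it falls by at least $1$ if that batch is
crowded. Hence no batch is crowded if $B=0$, and at most $2B+1\le3B$ are
crowded otherwise. The number of groups is thus at most $L+2^{3B}-1$.

If $B=0$, apply \eqref{eqL} with $l'=l$. Let $B\ge1$. Since $C=200\kappa$, the
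bound on $B$ gives
\[
1\le B\le\tfrac1{12}\log_2(l+1)\qquad\text{and}\qquad m^{1/l}\le\log m.
\]
So $l\ge4095$ and $2^{3B}\le\lfloor\sqrt l\rfloor$. With $y=l^{-1}\log m$ we
have $e^y\le ly\le le^{y/2}$, and so $y\le2\log l$. For
$l'=l-\lfloor\sqrt l\rfloor$,
\[
m^{1/l'}=m^{1/l}e^{y(l-l')/l'}\le m^{1/l}e^{4(\log l)/\sqrt l}\le2m^{1/l}.
\]
By \eqref{eqL}, $L\le l'$. So there are at most $l$ groups. \qed

\subsection{Proof of Lemma~\ref{lemEnv}}

G1) is clear. Let $\bp$ be attainable and $k=|\Rej_\alpha(\zeta\bp)|\ge1$. Each
$i\in\Rej_\alpha(\zeta\bp)$ has $p_i\le\tau_k$, and so
$p_i=F_i(p_i)\le\Delta_i(k)$. Hence $R\ge k$ and all these hypotheses are
rejected.

For G2), note that $\sum_i\Delta_i(k)=S_\G(\tau_k)\le\Gamma\alpha k$ for
$k\ge1$. Let $R_i\ge1$ be the value of $R$ when $p_i$ is replaced by $0$, and
let $R^+=\max\{k\le m:N(k)+1\ge k\}$. If $i$ is rejected, then $R=R_i$. If
$p_i>\alpha$, then $R_i=R^+$, since all thresholds are at most $\alpha$. Let
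$I_0$ be the set of true nulls. As $R_i$ is independent of $p_i$,
\[
\mathrm{FDR}\le\sum_{i\in I_0}\mathbb{E}\Bigl[\frac{\Delta_i(R_i)}{R_i}\Bigr]
\le\frac1{1-\alpha}\sum_{i\in I_0}
\mathbb{E}\Bigl[\frac{\Delta_i(R^+)}{R^+}\mathbf{1}\{p_i>\alpha\}\Bigr]
\le\frac{\Gamma\alpha}{1-\alpha}.
\]
This completes the proof. \qed

\section{Proofs of Theorems~\ref{thmPrice} and~\ref{thmPower}}

We first show that signals can be hidden in any partition with a certain
defect. We then construct designs for which every partition into few groups has
this defect.

\subsection{Hiding signals in a group}

Fix a design and a partition. A ``block'' is a maximal set of hypotheses with
the same group and the same null CDF. Given $N$, a block is ``large'' if it has
at least $N$ members. For an integer $r\ge4$, $N\ge6r$ and $\gamma>0$, call the
partition ``$(r,N,\gamma)$-defective'' if there are $0<t_-\le t_+\le\alpha/3$
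and a set $J$ of groups such that:
\begin{itemize}
\item each $G_j$, $j\in J$, contains a large block $B_j$ with a support point
$z_j\in[t_-,t_+]$;
\item $S(3t_+)\le\alpha r$ and $r\le\gamma nt_-$, where $n$ is the number of
hypotheses in the large blocks of the groups in $J$.
\end{itemize}

\begin{lemma}\label{lemMask}
Consider a procedure satisfying G1) and G2) whose partition is
$(r,N,\gamma)$-defective. Let the laws $P_1,\ldots,P_m$ be either the null laws
or all equal to the point mass at $1$, and let $\omega=\min_iP_i(\{1\})$. Then
there is $D\subseteq\bigcup_{j\in J}B_j$ with $|D|\ge r$ and the following
property. If $p_i=z_j$ for $i\in D\cap B_j$, and the other $p_i$ are
independent with laws $P_i$, then $D\subseteq\Rej_\alpha(3\bp)$ surely, and
\begin{equation}\label{eqMask}
\Pr(\text{some rejection})\le\frac{\beta(1+3\gamma)}{1-2/r}
+5r\sqrt{\frac{1-\omega}{\omega N}}.
\end{equation}
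In particular, if the procedure makes all firm discoveries at every attainable
$\bp$, then $\beta\ge1/(2+6\gamma)$.
\end{lemma}

\begin{proof}
Let $H$ be the set of the $n$ hypotheses in the definition. For
$E\subseteq H$, let $\mathbb{P}_E$ be the law under which $p_i=z_j$ for
$i\in E\cap G_j$ and the other $p_i$ are independent with laws $P_i$. Let
$\pi(E)$ be the probability of some rejection under $\mathbb{P}_E$.

\textbf{Step 1.} Put each member of $H$ into $E$ independently with probability
$q=2r/n\le1/3$. The resulting p-values are independent. For $i\in H$, the CDF
of $p_i$ is at most
\[
\Phi(x)=(1-q)x+q\min\{x/t_-,1\}.
\]
We generate the same p-values in a second way, by a two-component mixture as in
\citet{Efron}. Independently for each $i\in H$, declare the null true with
probability $1-q$ and draw $\xi_i$ uniformly from $(0,1)$; otherwise declare it
false and draw $\xi_i$ uniformly from $(0,t_-)$. Then $\xi_i$ has CDF $\Phi$.
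For $i\notin H$, declare the null true and draw $\xi_i$ uniformly from $(0,1)$.
By the quantile transformation, each $p_i$ can be realized as a function of
$\xi_i$ with $p_i\ge\xi_i$.

Given the declarations, the p-values are independent and the null p-values are
super-uniform. By G2), the expected false discovery proportion is at most
$\beta$. Given all the $\xi_i$, each null is true with probability at least
$(1-q)/(1-q+q/t_-)\ge1/(1+3\gamma)$. Hence
$\mathbb{E}[\pi(E)]\le\beta(1+3\gamma)$. By Chebyshev's inequality,
$r\le|E|\le3r$ with probability at least $1-2/r$. So we can fix $E$ with
$r\le|E|\le3r$ and $\pi(E)\le\beta(1+3\gamma)/(1-2/r)$.

\textbf{Step 2.} Choose $D\subseteq\bigcup_jB_j$ with
$|D\cap B_j|=|E\cap G_j|$ for $j\in J$. Under $\mathbb{P}_D$, the set $D$
satisfies \eqref{eqBench} with $\mathbf{x}=3\bp$. It remains to compare
$\pi(D)$ with $\pi(E)$.

Let $Y$ list, block by block, the multiset of those p-values that are drawn
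from the $P_i$ and differ from $1$. The multisets of all p-values in the groups
are the same function of $Y$ under $\mathbb{P}_D$ as under $\mathbb{P}_E$. By
G1), $|\pi(D)-\pi(E)|$ is at most the total variation distance between the two
laws of $Y$.

Consider a block with $k$ draws from a law that has mass $\omega'\ge\omega$ at
$1$, and remove one draw. The new law of $Y$ has likelihood ratio
$V/(k\omega')$ with respect to the old one, where
$V\sim\mathsf{Bin}(k,\omega')$ is the number of ones. So the distance between
them is at most $\frac12\{(1-\omega)/(k\omega)\}^{1/2}$. Each of
$\mathbb{P}_D$ and $\mathbb{P}_E$ is reached from $\mathbb{P}_\varnothing$ by
at most $3r$ such removals, all with $k\ge N/2$. This gives \eqref{eqMask}.

For the last claim, take point masses at $1$. Then $\bp$ is attainable,
$\omega=1$, and the left side of \eqref{eqMask} equals $1$.
\end{proof}

\subsection{A ladder of Binomial tests}

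\begin{lemma}\label{lemLadder}
Let $\rho\ge2$ and $\nu'\ge\nu\ge500l^2$ be integers with
$2\nu'(4\rho)^l\le m$. There is a design of BTs with total counts at most
$2l+2+\log_2(\nu/\alpha)$ for which every partition into at most $l$ groups is
$(r,N,80/(\alpha\rho))$-defective, for some $r\ge4\nu'/\nu$ and $N$ with
$r/\sqrt N\le30l\sqrt m/\nu$.
\end{lemma}

\begin{proof}
The least p-value of a BT with total count $n\ge1$ is $2^{1-n}$. Let $z_0$ be
the power of $2$ in $(\alpha/(2\nu),\alpha/\nu]$. For $0\le k\le l$, let ``type
$k$'' be the BT with least p-value $z_k=4^{-k}z_0$, and let
$m_k=\nu'4^l\rho^{l-k}$. Take $m_k$ tests of type $k$ for $k\ge1$, and let the
remaining tests have type $0$. There are at least $m_0$ of the latter.

Let $N_k=m_k/(8l^2)$, and let $J_k$ be the set of groups with at least $N_k$
tests of type $k$. These groups contain at least $7m_k/8$ tests of type $k$.
Suppose that, for each $k\ge1$, the groups in $J_k$ have total size less than
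$m_{k-1}/4$. Then, for each $k\ge0$, the groups in $\bigcup_{k'>k}J_{k'}$ have
total size less than $m_k/2$. So $J_k$ contains a group that is in no later
$J_{k'}$. This yields $l+1$ distinct groups, which is impossible.

Hence, for some $k\ge1$, the groups in $J=J_k$ have total size at least
$\rho m_k/4$. Take $N=N_k$ and $t_-=t_+=z_k$. There are at most $2l^2$ blocks,
so that $n\ge\rho m_k/4-2l^2N\ge\rho m_k/8$. Types below $k$ have no support
point up to $3z_k$, and so $S(3z_k)\le6m_kz_k$. Put
$r=\lceil8m_kz_k/\alpha\rceil$. Since $m_kz_k/\alpha\ge\nu'/(2\nu)\ge1/2$,
\[
4\nu'/\nu\le r\le10m_kz_k/\alpha\le10m_k/\nu.
\]
These bounds give $N\ge6r$, $r/(nz_k)\le80/(\alpha\rho)$ and
$r/\sqrt N\le30l\sqrt m/\nu$.
\end{proof}

\subsection{Supports with gaps in different places}

Let $W$ be the set of integers in $[0.6\log m,\,0.9\log m]$, and let
$t_s=\alpha e^{-s}$. A null CDF ``occupies'' the integer $s$ if it has a
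support point in $(t_{s+1},t_s]$. Its ``trace'' is the set of $s\in W$ that it
occupies.

\begin{lemma}\label{lemTrace}
Let $m$ exceed an absolute constant, $l,M\le m^{0.04}$, $g\ge1$ and
$\Gamma>0$. Suppose that $M$ distinct null CDFs have traces of size at most
$g$, and that any $U\subseteq W$ with $|U|\le\Gamma g$ contains the traces of
at most $M/(4l)$ of them. Form a design by using each CDF $\lfloor m/M\rfloor$
or $\lceil m/M\rceil$ times. Then every partition into at most $l$ groups is
$(r,m^{0.9},600/(\alpha\Gamma))$-defective for some
$r\in[m^{0.05},5m^{0.4}]$.
\end{lemma}

\begin{proof}
Take $N=m^{0.9}$. The blocks that are not large contain at most
$lMN\le m/4$ hypotheses. Let $U_j$ be the union of the traces of the large
blocks in $G_j$. The large blocks of the groups with $|U_j|\le\Gamma g$ involve
at most $M/4$ CDFs, and hence at most $m/2$ hypotheses. So at least $m/4$
hypotheses lie in large blocks of groups with $|U_j|>\Gamma g$. Let
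$J_s=\{j:s\in U_j\}$, and let $n_s$ be the number of hypotheses in the large
blocks of the groups in $J_s$. Then
\[
\sum_{s\in W}n_s\ge\Gamma gm/4.
\]

Next, $F_i(3t_s)/t_s$ is at most the sum of $e^{s-s'}$ over the integers
$s'\ge s-2$ that $F_i$ occupies. Sum this over $s\in W$. Each $s'$ in the
trace, and each of the two integers just below $W$, contributes at most $12$.
All $s'$ above $W$ together contribute at most $1$. So
$\sum_{s\in W}F_i(3t_s)/t_s\le48g$. With
$r_s=\lceil S(3t_s)/\alpha+m^{0.05}\rceil$, we obtain
\[
\sum_{s\in W}e^sr_s\le48gm+4m^{0.95}\le52gm.
\]
Hence some $s\in W$ has $n_s\ge\Gamma e^sr_s/208$. Take $J=J_s$, $r=r_s$,
$t_-=t_{s+1}$ and $t_+=t_s$. Then
$r/(nt_-)\le208e/(\alpha\Gamma)\le600/(\alpha\Gamma)$. Finally,
$r\le3me^{-s}+m^{0.05}+1\le5m^{0.4}$, and so $4\le r\le N/6$ for large $m$.
\end{proof}

\subsection{Fisher's exact tests with nearly disjoint traces}

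Write the cells of a $2\times2$ table as $k$, $a-k$, $b-k$ and $d+k$, where
$a$, $b$ and $d\ge0$ are fixed by the margins. The null probabilities $P(k)$,
$0\le k\le\min\{a,b\}$, satisfy
\begin{equation}\label{eqRatio}
\varrho(k):=\frac{P(k+1)}{P(k)}=\frac{(a-k)(b-k)}{(k+1)(d+k+1)}.
\end{equation}
This ratio is strictly decreasing, i.e., $P$ is strictly log-concave.

\begin{lemma}\label{lemFET}
Fix $\alpha$ and $\eta\in(0,1/2)$. There is $c_\eta>0$ such that, for all large
$m$, there are an integer $1\le K\le\log m$ and $M$ FETs, with
$c_\eta(\log m)^3\le M\le(\log m)^3$, having the following properties. Each
test has at most $5K+1$ outcomes, each trace has between $K/2$ and $2K$
elements, and the traces of any two of the tests share at most $\eta K$
elements.
\end{lemma}

\begin{proof}
Let $\Lambda$ be a large integer depending on $\eta$, and let $m$ be large in
terms of $\Lambda$ and $\alpha$. Put $X=\log\Lambda$ and
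$K=\lfloor\log m/(2X)\rfloor$. Constants in $O(\cdot)$ are absolute. Take all
tables with
\[
a\in[4K,5K]\cap\Lambda\mathbb{Z},\qquad b\in[6K,7K]\cap\Lambda\mathbb{Z},\qquad
d\in[\Lambda K,2\Lambda K]\cap\Lambda^2\mathbb{Z}.
\]
Their number is $(1+o(1))(K/\Lambda)^3$.

\textbf{Step 1: the traces.} Let $f(k)=-\log P(k)$ and $w(k)=P(k)/P(0)$. By
\eqref{eqRatio}, $w(k)=(K/\Lambda)^ke^{O(k)}/k!$ for $k\le3K$, and
$1\le\sum_kw(k)\le e^{ab/d}=e^{O(K)}$. Hence
\begin{equation}\label{eqf}
f(k)=kX+O(K)\quad(0\le k\le3K),\qquad
f(k+1)-f(k)=X+O(1)\quad(K/2\le k\le3K).
\end{equation}
Let $K\le k\le2K$. By \eqref{eqf}, both $P(0)$ and $P(k-1)$ exceed $P(k)$, and
$\varrho(k)\le1/2$. By log-concavity, the outcomes no more likely than $k$ are
exactly $k,k+1,\ldots$, and the p-value of $k$ lies in $[P(k),2P(k)]$.

A support point counts towards the trace when its negative logarithm lies in an
interval with endpoints $(1.2+o(1))KX$ and $(1.8+o(1))KX$. So only outcomes in
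$[K,2K]$ count. All outcomes in $[1.24K,1.76K]$ do count, and they occupy
distinct integers. Thus the trace has between $K/2$ and $2K$ elements.

\textbf{Step 2: aligning two tables.} Use primes for a second table, and put
\[
\Delta=|a-a'|+|b-b'|+|d-d'|/\Lambda,\qquad\text{so that}\quad X\le\Delta\le3K.
\]
A common element of the two traces gives $k,k+j\in[K,2K]$ with
$|h_j(k)|\le2$, where $h_j(k)=f(k)-f'(k+j)$. Distinct common elements give
distinct $k$, so it suffices to count these $k$.

By \eqref{eqRatio}, $\log\{\varrho'(k)/\varrho(k)\}=O(\Delta/K)$ for $k\le3K$,
and so $\log\{w'(k)/w(k)\}=O(\Delta)$ there. For both tables,
$\sum_kw(k)\le2\sum_{k\le K}w(k)$. Thus $h_0(k)=O(\Delta)$ on $[K,2K]$. By
\eqref{eqf}, only shifts $j=O(\Delta/X)$ can occur. There are $O(\Delta/X)$ of
them, and all have $|j|\le K/4$. For these shifts and $K\le k\le2K$,
\begin{equation}\label{eqIncr}
h_j(k+1)-h_j(k)=\log\frac{\varrho'(k+j)}{\varrho(k)}
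=\log\frac{Q'(k/K)}{Q(k/K)}+O\Bigl(\frac{\Delta}{XK}\Bigr),
\end{equation}
where $Q(y)=(\Lambda K/d)(y-a/K)(y-b/K)$ and $Q'$ is the same polynomial for
the second table. Here the shift contributes an error $O(|j|/K)$, and replacing
$(d+k+1)/(d'+k+1)$ by $d/d'$ contributes an error $O(\Delta/(\Lambda K))$.

\textbf{Step 3: counting coincidences.} On $[1,2]$, both $Q$ and $Q'$ take
values in $[4,24]$. The polynomial $Q'-Q$ has a coefficient of $y^2$ of
absolute value at least $|d-d'|/(4\Lambda K)$. Its absolute values at $a/K$ and
$b/K$ are at least $|a-a'|/(2K)$ and $|b-b'|/(2K)$. All norms on polynomials of
degree at most $2$ are equivalent, so
$\Omega:=\max_{[1,2]}|Q'-Q|\ge c\Delta/K$ for an absolute $c>0$.

By the Remez inequality \citep[Section~5.1]{BE}, a polynomial of degree at most
$2$ that is bounded by $1$ on a subset of $[1,2]$ of measure $\lambda$ is
bounded by $(4/\lambda)^2$ on $[1,2]$. So the set of $y\in[1,2]$ with
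$|Q'-Q|\le X^{-2/3}\Omega$ has measure at most $4X^{-1/3}$. It consists of at
most two intervals, and so it contains $O(KX^{-1/3})$ points $k/K$.

The rest of $[1,2]$ consists of at most three intervals. By \eqref{eqIncr}, for
large $X$, the increments of $h_j$ on each of them have one sign and absolute
value at least $c'X^{-2/3}\Delta/K$, for an absolute $c'>0$. So these intervals
contain $O(X^{2/3}K/\Delta)$ points $k/K$ with $|h_j(k)|\le2$. Summing over
the $O(\Delta/X)$ shifts, the two traces share $O(KX^{-1/3})$ elements. This is
at most $\eta K$ when $\Lambda$ is large.
\end{proof}

\subsection{Proof of Theorem~\ref{thmPrice}}

The upper bound follows from Theorem~\ref{thmAlg} and Lemma~\ref{lemEnv} with
$\zeta=1$, since rejecting everything has level $1$. For the lower bound, let
$\beta$ be a level at which $l$ groups suffice to make all firm discoveries. We
use three designs.

First, take one BT with least p-value $z\in(\alpha/6,\alpha/3]$, and $m-1$ BTs
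with total count $1$. The value $z$ is a firm discovery, and under the global
null it occurs with probability $z$. So $\beta\ge\alpha/6$. This deals with
either term of $\kappa$ when that term is bounded by an absolute constant.

Second, if $\rho=\lfloor m^{1/l}/4000\rfloor\ge2$, Lemma~\ref{lemLadder}
applies with $\nu=\nu'=500l^2$, because $1000l^2\le1000^l$. Then
Lemma~\ref{lemMask} gives $\beta\ge\{2+480/(\alpha\rho)\}^{-1}$. Together with
the first design, this proves the claim on BTs.

Third, let $K=\lfloor0.05\log m\rfloor$ and $g=\lceil\log_2(4l)\rceil$. We may
assume that $m$ is large and $g\le K/2$, since otherwise $\log m/\log(l+1)$ is
bounded. Fix $W'\subseteq W$ with $|W'|=K$, and take the
$M=\binom Kg$ null CDFs with supports
\begin{equation}\label{eqSubsets}
\{t_s:s\in V\}\cup\{1\},\qquad V\subseteq W',\quad|V|=g.
\end{equation}
Here $l,M\le2^K\le m^{0.04}$. A set of at most $K/2$ integers contains at most
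$2^{-g}M\le M/(4l)$ traces. So Lemma~\ref{lemTrace} applies with
$\Gamma=K/(2g)$, which has order $\log m/\log(l+1)$. Then Lemma~\ref{lemMask}
gives $\beta\ge\{2+3600/(\alpha\Gamma)\}^{-1}$. The largest of the three bounds
is at least a constant multiple of $\min\{1,\alpha\kappa\}$. \qed

\subsection{Proof of Theorem~\ref{thmPower}}

It suffices to treat the largest permitted $l$. We apply Lemma~\ref{lemMask}
with the null laws, and declare the members of $D$ false and all other nulls
true. Fix an integer $\Gamma\ge\max\{2,3600/(\alpha\varepsilon)\}$. In each
case we exhibit a design for which every partition into at most $l$ groups is
defective with
\[
3\gamma\le\varepsilon/2,\qquad r\ge m^{1/20},\qquad r/\sqrt{\omega N}\to0,
\]
uniformly over partitions. Then \eqref{eqMask} is at most $\beta+\varepsilon$
for large $m$. For a BT or an FET, the mode has p-value $1$, and so $1/\omega$
is at most the largest number of outcomes of a test.

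(a) Use Lemma~\ref{lemLadder} with $\rho=\Gamma$, $\nu=\lceil m^{0.6}\rceil$,
$\nu'=\lceil m^{0.7}\rceil$ and $l\le\log m/\{4\log(4\Gamma)\}$. Then
$r\ge m^{0.1}$, $1/\omega=O(\log m)$ and $r/\sqrt N=O(m^{-0.1}\log m)$. Each
false null takes its least p-value, as it does when one Poisson mean is zero.

(b) Let $q=8\Gamma+1$, and use Lemma~\ref{lemFET} with $\eta=1/(2q)$. We count
as in the bound of \citet{Johnson} for constant-weight codes. The union of any
$q$ traces has at least $qK/2-q^2\eta K/2=qK/4>2\Gamma K$ elements. So a set of
at most $2\Gamma K$ integers contains at most $8\Gamma$ traces. Hence
Lemma~\ref{lemTrace} applies with $g=2K$ whenever $l\le M/(32\Gamma)$. Here
$1/\omega=O(\log m)$ and $r/\sqrt N\le5m^{-0.05}$.

(c) Use the CDFs \eqref{eqSubsets}. If $c$ is small and $l\le m^c$, then
$K/(2g)\ge\Gamma$ for large $m$, and Lemma~\ref{lemTrace} applies. Here
$\omega\ge1/2$ and $r/\sqrt N\le5m^{-0.05}$. \qed

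\section{Proof of Theorem~\ref{thmNumber}}

The lower bounds follow from Theorem~\ref{thmPower} with
$\varepsilon<1-\beta$, and $l_{\min}(m)\le m$ follows from Lemma~\ref{lemEnv}.
For the other upper bounds, fix a small $\varepsilon>0$, and put
$\delta=\varepsilon\alpha/m$ and $K=\lceil\log\{1/(\varepsilon\delta)\}\rceil$.
Then $K\asymp\log m$. We will split all BTs into $O(K)$ classes, and all FETs
into $O(K^3/\varepsilon^3)$ classes, so that any $F$ and $F'$ in one class
satisfy
\begin{equation}\label{eqClose}
F(t)\le(1+O(\varepsilon))F'(3t)+\delta\qquad\text{for }0<t\le1/6.
\end{equation}
Grouping by class then gives
$S_\G(t)\le(1+O(\varepsilon))\max\{S(3t),\alpha\}$ for $t\le\alpha/3$. For
small $\varepsilon$, Lemma~\ref{lemEnv} with $\zeta=3$ completes the proof.

\textbf{Step 1: preliminaries.} By interchanging rows or columns and
transposing, we may assume for an FET that $a\le b\le n/2$, where $n=a+b+d$.
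Its null mean is $\mu=ab/n\le a/2$. For a BT, $\mu$ is half the total count. In
both cases the statistic $Y$ satisfies the Chernoff bounds
\[
\Pr(|Y-\mu|\ge x\mu)\le2e^{-x^2\mu/3}\quad(0<x\le1),\qquad
\Pr(Y\ge k)\le(e\mu/k)^k\quad(k\ge\mu);
\]
see \citet[Theorems~1 and~4]{Hoeffding}. By strict log-concavity, at most two
outcomes have any given positive probability.

\textbf{Step 2: large means.} Put all tests with $\mu\ge c_3K$ in one class,
where $c_3=60000$. We claim that an outcome $k$ with p-value $z$ has
$P(k)\le\max\{\delta,z/3\}$. If $|k-\mu|\ge\mu/100$, then
$P(k)\le e^{-K}\le\delta$. Otherwise, the ratios of consecutive probabilities
within three steps of $k$ lie in $[0.9,1/0.9]$. For a BT this follows from
$P(k+1)/P(k)=(2\mu-k)/(k+1)$. For an FET it follows from \eqref{eqRatio},
because $(a-\mu)(b-\mu)=\mu(d+\mu)$ and these four factors are at least $\mu$.
Moving three steps away from the mode gives $z\ge3P(k)$, which proves the
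claim.

Let $F'$ be in this class and $\delta\le t\le1/6$. Let $z$ be its least support
point above $3t$, attained at the outcome $k$. Then $P(k)\le z/3$, and
$F'(3t)\ge z-2P(k)\ge z/3>t$. Since $F(t)\le t$, \eqref{eqClose} holds. Only
$O(K)$ BTs remain, and we give each its own class. This settles the BTs.

\textbf{Step 3: the remaining FETs.} If $\mu\le e^{-K}$, all support points
other than $1$ are at most $\Pr(Y\ge1)\le\delta$. These tests form one class.
If $\mu<c_3K$ and $b<4\mu$, then $n=ab/\mu<16c_3K$. There are $O(K^3)$ such
tables, and each gets its own class.

Now let $e^{-K}<\mu<c_3K$ and $b\ge4\mu$. Put $x=1+\log(c_3K/\mu)$, so that
$1<x=O(K)$. Let $2^h\le x<2^{h+1}$ and
$k_\ast=\lceil e^2c_3K2^{-h}\rceil=O(K2^{-h})$. Then
$k_\ast/(e\mu)\ge e^x/x\ge e^{x/2}$. Hence $\mu\le k_\ast$ and
$\Pr(Y\ge k_\ast)\le e^{-xk_\ast/2}\le e^{-K}$. Classify these tables by:
\begin{itemize}
\item the integer $h$, and $\log\mu$ to within $\varepsilon/k_\ast$;
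\item the value of $a$ if $a\le2k_\ast$, and otherwise $1/a$ to within
$\varepsilon/k_\ast^2$;
\item the same information on $b$.
\end{itemize}
For a given $h$, $\log\mu$ ranges over an interval of length $2^h$. So there
are $O(2^hk_\ast^3/\varepsilon^3)=O(4^{-h}K^3/\varepsilon^3)$ classes for this
$h$, and $O(K^3/\varepsilon^3)$ in all.

\textbf{Step 4: tables in one class are close.} The number $\min\{a,k_\ast\}$
is constant on a class. For $k<\min\{a,k_\ast\}$, rewrite \eqref{eqRatio} as
\[
\varrho(k)=\frac{\mu}{k+1}\cdot
\frac{(1-k/a)(1-k/b)}{1-\mu/a-\mu/b+(\mu/a)(k+1)/b}.
\]
The last denominator is at least $1/4$. The quantities $\mu/a$, $\mu/b$ and
$(k+1)/b$ are at most $1$ and vary by $O(\varepsilon/k_\ast)$ on the class.
Each of $1-k/a$ and $1-k/b$ is either constant on the class, or is at least
$1/2$ and varies by at most $\varepsilon/k_\ast$. So $\log\varrho(k)$ varies by
$O(\varepsilon/k_\ast)$. The outcomes $k\le\min\{a,k_\ast\}$ have total
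probability at least $1-e^{-K}$ for every table in the class. Hence any two such
tables satisfy $P(k)=(1+O(\varepsilon))P'(k)$ for these outcomes.

Let $Z_j$ be the least $P$-probability that remains after $j$ outcomes are
deleted, and define $Z_j'$ likewise. Then
$Z_j\le(1+O(\varepsilon))Z_j'+e^{-K}$, and the same holds with the roles
exchanged. Every support point of $F$ is some $Z_j$. Since at most two outcomes
are tied, $F'$ has a support point in $[Z_j',2Z_j']$ whenever $Z_j'>0$.

Suppose that $F(t)=Z_j>\delta$. Then $e^{-K}\le\varepsilon Z_j$, and so
$Z_j'=(1+O(\varepsilon))Z_j\le3t/2$ for small $\varepsilon$. Therefore
$F'(3t)\ge Z_j'$, which gives \eqref{eqClose}. If $F(t)\le\delta$, then
\eqref{eqClose} is trivial. This completes the proof. \qed

\end{document}
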